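\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\C}{\bm{\vartheta}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof and a Correction of the Regret Bound for Windowed Gradient Descent on Simple RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

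\begin{abstract}
Windowed Online Gradient Descent (WOGD) trains a simple recurrent neural network (SRNN) by taking projected gradient steps on the average of its last $w$ losses. The main theorem of Vural et al.\ states that, with $n_h$ hidden units and learning rate $\eta$, the local regret after $T$ rounds is at most $16\sqrt{n_h}\,(T/w+1)/\eta$. However, its proof is long, and we show that the inequality is false for very large $n_h$. Under the same hypotheses, we prove the bound $\max\{16\sqrt{n_h},4n_h\}\,T/(\eta w)$. We obtain the stated inequality itself for $n_h\le16$, and for every $n_h$ under the bound on the losses that the original proof uses. Our counterexample shows that linear growth in $n_h$ is otherwise unavoidable. The proof consists of differentiating the network recursion twice along a line and summing one descent inequality.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
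In online regression, a model is updated after each observation, often with no statistical description of the data. When the model is a recurrent network, the losses are non-convex and depend on the weights through a recursion of ever growing length. A convergence proof therefore needs a curvature bound that does not deteriorate with time.

Vural, Ilhan, Yilmaz, Erg\"ut and Kozat \cite{Vural} study this problem for SRNNs trained with WOGD. Their main result \cite[Theorem 2]{Vural} states that, for an explicit constant $\beta$ and every learning rate $0<\eta\le1/\beta$, the local regret satisfies\footnote{All references to \cite{Vural} are to its arXiv version.}
\begin{equation}
R_w(T)\le\frac{16\sqrt{n_h}}{\eta}\,\frac Tw+\frac{16\sqrt{n_h}}{\eta}.\label{eq:claim}
\end{equation}

In this study, we give a short, self-contained proof of this guarantee with one necessary correction. \emph{We do not prove (\ref{eq:claim}) unconditionally for all $n_h$, because it is false.} For $n_h>16$, we replace $16\sqrt{n_h}$ by $4n_h$. The algorithm, the assumptions on the data, the range of learning rates and the rate $T/w$ are unchanged, and the additive term is removed.

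\subsection{Prior Art and Comparison}
The proof in \cite{Vural}, which develops that of \cite{VuralEarly}, is the only one we know for this statement. It starts from nine derivative estimates for a single network step and a perturbation lemma for the states. It then unrolls the gradient over time, compares products of Jacobians to bound three blocks of the Hessian, and runs a separate descent argument for each weight matrix. Remark~\ref{rem:gaps} lists the steps of that proof that need repair.

Local regret is due to Hazan, Singh and Zhang \cite{Hazan}. So is its analysis by descent and telescoping, which we follow in Appendix~\ref{app:thm}. They also obtain the rate $T/w$ for an unconstrained method with one step per round. Their results take the smoothness of the losses as a hypothesis. For contractive recurrent models, Miller and Hardt \cite{Miller} prove smoothness of order $(1-\lambda)^{-3}$, where $\lambda$ is the contraction factor, and Ribeiro et al.\ \cite{Ribeiro} obtain smoothness bounds by propagating derivatives forward in time. However, both results are stated up to unspecified constants, so they do not decide whether $\eta=1/\beta$ is admissible.

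Our tools are also standard. Forward propagation of derivatives goes back to real-time recurrent learning \cite{Williams}, and second derivatives of the state are treated this way in \cite{Cayci,Lam}. Differentiating a network along one direction in weight space is the device of Pearlmutter \cite{Pearlmutter}. The simplification comes from applying these ideas to both weight matrices at once. Every derivative of the state is then a vector, and its norm obeys a scalar recursion. No Kronecker products, products of Jacobians, comparisons of trajectories or Hessian blocks appear.

\subsection{Contributions}
\begin{itemize}
\item We prove the corrected regret bound for all $0<\eta\le1/\beta$ from a single lemma, using no result of \cite{Vural}.
\item We bound the regret by the learner's cumulative loss. This gives (\ref{eq:claim}) whenever the average loss is at most $8\sqrt{n_h}$, which always holds for $n_h\le16$.
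\item We give an explicit run of WOGD that violates (\ref{eq:claim}) and shows that our bound has the right order in $n_h$.
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:model} describes the network. Section~\ref{sec:main} recalls WOGD and states the lemma and the theorem. Section~\ref{sec:counter} presents the counterexample, and Section~\ref{sec:concl} concludes. The appendices contain all proofs.

\section{Model and Problem Definition}\label{sec:model}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. The symbol $\ip{\cdot}{\cdot}$ is the Euclidean or Frobenius inner product, $\odot$ is the entrywise product, and $\one$ is the all-ones vector.

The SRNN reads inputs $\x_t\in[-1,1]^{n_x}$ and estimates targets $d_t\in[-\sqrt{n_h},\sqrt{n_h}]$ by
\begin{equation}
\h_t=\tanh(\W\h_{t-1}+\U\x_t),\qquad \hat d_t=\C_t^T\h_t.\label{eq:model}
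\end{equation}
Here $\W\in\mathbb R^{n_h\times n_h}$, $\U\in\mathbb R^{n_h\times n_x}$ and $\norm{\C_t}\le1$. The initial state $\h_0\in[-1,1]^{n_h}$ does not depend on the weights.

We regard $\z=(\W,\U)$ as one vector, so that $\norm{\z}^2=\norm{\W}_F^2+\norm{\U}_F^2$. For a fixed $\lambda\in[0,1)$, it ranges over the closed convex set
\[
\K=\{(\W,\U):\norm{\W}\le\lambda,\ \norm{\U}\le\lambda\}.
\]
We denote by $\h_t(\z)$ the state reached when all $t$ steps of (\ref{eq:model}) use the weights $\z$.

\section{Algorithm Analysis}\label{sec:main}
We first recall the learning protocol, then bound the curvature of the losses, and finally state the regret bound.

\subsection{Online Learning Approach}
The loss of round $t$ and its average over a window of size $w\in\{1,\dots,T\}$ are
\[
\ell_t(\z)=\tfrac12\big(d_t-\C_t^T\h_t(\z)\big)^2,\qquad
L_{t,w}=\frac1w\sum_{i=0}^{w-1}\ell_{t-i},
\]
where $\ell_t=0$ for $t\le0$, as in \cite{Hazan}. Since $|d_t|$ and $\norm{\h_t}$ are at most $\sqrt{n_h}$,
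\begin{equation}
0\le\ell_t\le2n_h.\label{eq:range}
\end{equation}
As in \cite{Vural}, an adversary may choose $\x_t$, $d_t$ and $\C_t$, which are then constants in the function $\ell_t$. This covers the output layer rule of WOGD, a gradient step of size $1/\sqrt t$ followed by projection onto the unit ball.

Starting from $\z_1\in\K$, WOGD updates the hidden weights by
\begin{equation}
\z_{t+1}=\Pi_\K\big[\z_t-\eta\nabla L_{t,w}(\z_t)\big],\label{eq:wogd}
\end{equation}
where $\Pi_\K$ is the Euclidean projection. Because $\K$ is a product set, (\ref{eq:wogd}) is exactly the pair of updates for $\W$ and $\U$ in \cite{Vural}. The two projected partial derivatives defined there are the two blocks of $(\z_t-\z_{t+1})/\eta$. The local regret, which sums their squared norms, is therefore
\begin{equation}
R_w(T)=\frac1{\eta^2}\sum_{t=1}^T\norm{\z_{t+1}-\z_t}^2.\label{eq:regret}
\end{equation}

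\subsection{Smoothness Property}
The constant $\beta$ of \cite{Vural} is the largest of $4n_h\sqrt{n_h}$, $4n_x\sqrt{n_h}$ and $4n_h\sqrt{n_x}$, divided by $(1-\lambda)^3$. The third number is the geometric mean of the first two, so
\begin{equation}
\beta=\frac{4N\sqrt{n_h}}{(1-\lambda)^3},\qquad N=\max\{n_h,n_x\}.\label{eq:beta}
\end{equation}
A step of size $1/\beta$ decreases a function as long as its curvature stays below $2\beta$. The next lemma provides such a bound.

\begin{lemma}\label{lem:smooth}
For all $t$ and all $\z\in\K$,
\[
\norm{\nabla^2\ell_t(\z)}\le\rho\beta,\quad\text{where }
\rho=\max\Big\{1,\ 2-\frac{\sqrt{n_h}}4\Big\}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lem}.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{th:main}
Let $0<\eta\le1/\beta$. For every sequence of inputs, targets and output weights as in Section~\ref{sec:model}, WOGD satisfies
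\begin{align}
R_w(T)&\le\frac{\max\{8/\sqrt{n_h},\,2\}}{\eta w}\sum_{t=1}^T\ell_t(\z_t)\label{eq:small}\\
&\le\frac{\max\{16\sqrt{n_h},\,4n_h\}}{\eta}\,\frac Tw.\label{eq:main}
\end{align}
In particular, $R_w(T)=o(T)$ whenever $T/w=o(T)$. Moreover, (\ref{eq:claim}) holds, even without its additive term, if $n_h\le16$ or if $\frac1T\sum_{t=1}^T\ell_t(\z_t)\le8\sqrt{n_h}$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:thm}.
\end{proof}

Thus the mean squared projected gradient tends to zero as the window grows, which is the sense in which \cite{Vural} speaks of convergence to locally optimal weights. The hidden sizes reported there, $10$ and $15$, lie in the range where the constant needs no correction.

\begin{remark}\label{rem:gaps}
The factor $\sqrt{n_h}$ in (\ref{eq:claim}) comes from the assertion $|L_{t,w}|\le\sqrt{n_h}$ in the proof of \cite[Theorem 2]{Vural}, whereas the model only gives (\ref{eq:range}). For losses that are bounded by $\sqrt{n_h}$, Theorem~\ref{th:main} yields (\ref{eq:claim}) for every $n_h$.

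Two further points prevent us from reusing that proof. First, it telescopes in one weight matrix while holding the other fixed, although WOGD moves both. Second, its smoothness estimate leaves out the variation of the residual $d_t-\hat d_t$ and a term ``$+1$'' in the mixed derivative of one network step. These correspond to $(\C_t^T\h_t')^2$ and $2\A\h_{t-1}'$ in Appendix~\ref{app:lem}, where both are kept.
\end{remark}

\section{A Counterexample}\label{sec:counter}
In this section, we show that the correction is needed. The example uses constant data and plays no part in the proof of Theorem~\ref{th:main}.

\begin{prop}\label{prop:counter}
Let $n_h=n_x=n$, $\lambda=1/2$, $T=w\ge32\sqrt n$ and $\eta=1/(nw)$, so that $\eta\le1/(32n^{3/2})=1/\beta$. Take $\h_0=\zero$, $\z_1=\zero$ and, for all $t$,
\[
\x_t=\one,\qquad d_t=\sqrt n,\qquad \C_t=\one/\sqrt n.
\]
Then $R_w(T)>n/(25\eta)$. Moreover, the output layer rule of WOGD, started at $\C_1$, produces exactly these $\C_t$.
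\end{prop}
\begin{proof}
Given in Appendix~\ref{app:counter}.
\end{proof}

For $T=w$, the right side of (\ref{eq:claim}) is $32\sqrt n/\eta$. Hence (\ref{eq:claim}) fails for every $n\ge800^2$, a threshold we have not tried to optimize. More generally, no function of order $o(n_h)$ can replace $16\sqrt{n_h}$ in (\ref{eq:claim}).

\begin{remark}
The failure does not depend on how incomplete windows are treated. Insert $w$ initial rounds with $\x_t=\zero$ and $d_t=0$. Their losses vanish identically, so nothing moves, and the run above then takes place with full windows. The regret is unchanged, while the right side of (\ref{eq:claim}) becomes $48\sqrt n/\eta$, which is too small for $n\ge1200^2$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The $T/w$ local regret guarantee of WOGD follows from two scalar recursions and one telescoping sum, over the whole range of learning rates in \cite{Vural}. The stated constant $16\sqrt{n_h}$ is valid for $n_h\le16$. Beyond that, $4n_h$ is valid and has the optimal order. We have not determined the smallest $n_h$ at which (\ref{eq:claim}) fails.

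\appendices

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:lem}
\begin{proof}
Let $t\ge1$ and $\eps=1-\lambda$. Fix $\z\in\K$ and a unit direction $(\A,\B)$, so that $p=\norm{\A}_F$ and $q=\norm{\B}_F$ satisfy $p^2+q^2=1$. Primes on $\h_t$, $\ell_t$ and $\g_t=\W\h_{t-1}+\U\x_t$ denote derivatives at $s=0$ along the line $\z+s(\A,\B)$. Since the Hessian is symmetric, it suffices to bound $|\ell_t''|$.

\emph{1) The state.} We have $\h_0'=\h_0''=\zero$, and (\ref{eq:model}) gives
\begin{align}
\g_t'&=\W\h_{t-1}'+\A\h_{t-1}+\B\x_t,\label{eq:g}\\
\h_t'&=\tanh'(\g_t)\odot\g_t',\label{eq:h1}\\
\h_t''&=\tanh'(\g_t)\odot(\W\h_{t-1}''+2\A\h_{t-1}')\nonumber\\
&\quad+\tanh''(\g_t)\odot\g_t'\odot\g_t'.\label{eq:h2}
\end{align}
Recall that $|\tanh'|\le1$ and $|\tanh''|\le4/(3\sqrt3)<0.77$. By (\ref{eq:g}) and (\ref{eq:h1}),
\[
\norm{\h_t'}\le\norm{\g_t'}\le\lambda\norm{\h_{t-1}'}+(p+q)\sqrt N,
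\]
so by induction $\norm{\h_t'}$ and $\norm{\g_t'}$ are at most $D=(p+q)\sqrt N/\eps$. Then (\ref{eq:h2}) gives
\[
\norm{\h_t''}\le\lambda\norm{\h_{t-1}''}+2pD+0.77D^2,
\]
so $\norm{\h_t''}\le(2pD+0.77D^2)/\eps$. We have $(p+q)^2\le2$, and $2pq\le p^2/2+2q^2$ gives $2p(p+q)\le2.5$. Therefore
\[
\norm{\h_t'}^2\le\frac{2N}{\eps^2},\qquad
\norm{\h_t''}\le\frac{2.5\sqrt N}{\eps^2}+\frac{1.54N}{\eps^3}.
\]

\emph{2) The loss.} Put $\nu=\sqrt{n_h/N}$ and $\xi=\norm{\h_t}/\sqrt N$, so that $0\le\xi\le\nu\le1$. In
\[
\ell_t''=(\C_t^T\h_t')^2+(\C_t^T\h_t-d_t)\,\C_t^T\h_t'',
\]
the residual has absolute value at most $\sqrt N(\nu+\xi)$. Hence
\begin{equation}
\frac{\eps^3}{N}|\ell_t''|\le\eps\big(2+2.5(\nu+\xi)\big)+1.54\sqrt N(\nu+\xi).\label{eq:curv}
\end{equation}

\emph{3) Comparison with $\beta$.} From $\norm{\h_t}\le\norm{\g_t}\le2\lambda\sqrt N$ we get $\eps\le1-\xi/2$. The last term of (\ref{eq:curv}) equals $3.08\sqrt{n_h}-1.54\sqrt N(\nu-\xi)$. Thus the right side of (\ref{eq:curv}) exceeds $3.08\sqrt{n_h}$ by at most
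\[
(1-\xi/2)\big(2+2.5(\nu+\xi)\big)-1.5(\nu-\xi).
\]
This expression is affine in $\nu\in[\xi,1]$, and its values at the two endpoints are
\[
3.6-2.5(\xi-0.8)^2\quad\text{and}\quad3.6125-1.25(\xi-0.7)^2.
\]
It is therefore less than $3.62$, and (\ref{eq:beta}) gives
\[
|\ell_t''|\le f(\sqrt{n_h})\,\beta,\qquad f(x)=0.77+0.905/x.
\]
The function $f$ is convex and decreasing, with $f(1)<7/4$ and $f(4)<1$. So $f(x)\le2-x/4$ on $[1,4]$ and $f(x)\le1$ for $x\ge4$, which shows that $f(\sqrt{n_h})\le\rho$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:thm}
\begin{proof}
Write $L_t=L_{t,w}$ and $\dl_t=\z_{t+1}-\z_t$. Since $\z_t\in\K$, the optimality condition for the projection (\ref{eq:wogd}) gives $\ip{\dl_t+\eta\nabla L_t(\z_t)}{\dl_t}\le0$. The segment from $\z_t$ to $\z_{t+1}$ lies in $\K$, where $\norm{\nabla^2L_t}\le\rho\beta\le\rho/\eta$ by Lemma~\ref{lem:smooth}. By Taylor's theorem,
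\begin{align*}
L_t(\z_{t+1})&\le L_t(\z_t)+\ip{\nabla L_t(\z_t)}{\dl_t}+\frac{\rho}{2\eta}\norm{\dl_t}^2\\
&\le L_t(\z_t)-\frac{1-\rho/2}{\eta}\norm{\dl_t}^2.
\end{align*}
The loss that leaves the window is nonnegative, so $L_t\le L_{t-1}+\ell_t/w$. Hence
\[
\frac{1-\rho/2}{\eta}\norm{\dl_t}^2\le L_{t-1}(\z_t)-L_t(\z_{t+1})+\frac{\ell_t(\z_t)}w.
\]
Summing over $t$, and using $L_0=0$, $L_T\ge0$ and (\ref{eq:regret}), we obtain
\[
(1-\rho/2)\,\eta\,R_w(T)\le\frac1w\sum_{t=1}^T\ell_t(\z_t).
\]
Since $1-\rho/2=\min\{\sqrt{n_h}/8,\,1/2\}$, this is (\ref{eq:small}), and (\ref{eq:range}) gives (\ref{eq:main}). The last assertion of the theorem follows from (\ref{eq:main}) when $n_h\le16$ and from (\ref{eq:small}) when $n_h>16$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
Let $\J=\one\one^T/n$, so that $\J\one=\one$ and $\norm{\J}=\norm{\J}_F=1$.

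\emph{1) The gradients.} Consider $\z=(a\J,b\J)$ with $a,b\in[0,1/2]$. Then $\h_\tau=y_\tau\one$, where $y_0=0$ and $y_\tau=\tanh(ay_{\tau-1}+b)$. By induction, $0\le y_\tau\le2b$. Along any direction $(\A,\B)$, equations (\ref{eq:g}) and (\ref{eq:h1}) show that $m_\tau=\one^T\h_\tau'/n$ satisfies $m_0=0$ and
\[
m_\tau=(1-y_\tau^2)\big(am_{\tau-1}+y_{\tau-1}\ip{\J}{\A}+\ip{\J}{\B}\big).
\]
For $\tau\ge1$, it follows that $m_\tau=u_\tau\ip{\J}{\A}+v_\tau\ip{\J}{\B}$, where $u_\tau\ge0$ and $v_\tau\ge1-y_\tau^2$ do not depend on the direction. Since $\ell_\tau'=-n(1-y_\tau)m_\tau$,
\begin{equation}
-\nabla\ell_\tau(\z)=n(1-y_\tau)\,(u_\tau\J,\ v_\tau\J).\label{eq:grad}
\end{equation}

\emph{2) The iterates.} For $c>1/2$, the projection of $c\J$ onto $\{\mathbf M:\norm{\mathbf M}\le1/2\}$ is $\J/2$. Indeed, every such $\mathbf M$ has $\norm{c\J-\mathbf M}_F\ge\norm{c\J-\mathbf M}\ge c-1/2$, with equality at $\J/2$. By (\ref{eq:grad}) and induction, $\z_t=(a_t\J,b_t\J)$ with $a_t,b_t\in[0,1/2]$ nondecreasing in $t$. As $\eta n=1/w$, for $t\le T=w$ we have
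\[
b_{t+1}=\min\Big\{\frac12,\ b_t+\frac1{w^2}\sum_{\tau=1}^t(1-y_\tau)v_\tau\Big\},
\]
where $y_\tau$ and $v_\tau$ are evaluated at $\z_t$.

At these iterates, the negative gradient of each loss with respect to the output weights is $\sqrt n\,(1-y_\tau)y_\tau\one$, a nonnegative multiple of $\one$. A gradient step from $\one/\sqrt n$ thus points radially outward, and the projection onto the unit ball returns $\one/\sqrt n$. This proves the claim about $\C_t$.

\emph{3) The regret.} Suppose that $b_{T+1}\le1/5$. Then the cap $1/2$ is never reached, and $y_\tau\le2/5$ throughout. Hence $(1-y_\tau)v_\tau\ge\frac35\cdot\frac{21}{25}>\frac12$, and
\[
b_{T+1}\ge\sum_{t=1}^w\frac{t}{2w^2}>\frac14,
\]
a contradiction. So $\norm{\z_{T+1}-\z_1}\ge b_{T+1}>1/5$. By (\ref{eq:regret}) and the Cauchy--Schwarz inequality,
\[
R_w(T)\ge\frac{\norm{\z_{T+1}-\z_1}^2}{\eta^2T}>\frac1{25\eta^2w}=\frac n{25\eta}.\qedhere
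\]
\end{proof}

\begin{thebibliography}{9}
\bibitem{Vural} N.~M. Vural, F.~Ilhan, S.~F. Yilmaz, S.~Erg\"ut, and S.~S. Kozat, ``Achieving online regression performance of LSTMs with simple RNNs,'' arXiv:2005.08948, 2020. Journal version in \emph{IEEE Trans. Neural Netw. Learn. Syst.}, online 2021.

\bibitem{VuralEarly} N.~M. Vural, S.~F. Yilmaz, F.~Ilhan, and S.~S. Kozat, ``RNN-based online learning: An efficient first-order optimization algorithm with a convergence guarantee,'' arXiv:2003.03601, 2020.

\bibitem{Hazan} E.~Hazan, K.~Singh, and C.~Zhang, ``Efficient regret minimization in non-convex games,'' in \emph{Proc. ICML}, 2017, arXiv:1708.00075.

\bibitem{Miller} J.~Miller and M.~Hardt, ``Stable recurrent models,'' in \emph{Proc. ICLR}, 2019, arXiv:1805.10369.

\bibitem{Ribeiro} A.~H. Ribeiro, K.~Tiels, L.~A. Aguirre, and T.~B. Sch\"on, ``Beyond exploding and vanishing gradients: Analysing RNN training using attractors and smoothness,'' in \emph{Proc. AISTATS}, 2020, arXiv:1906.08482.

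\bibitem{Williams} R.~J. Williams and D.~Zipser, ``A learning algorithm for continually running fully recurrent neural networks,'' \emph{Neural Comput.}, vol.~1, no.~2, pp.~270--280, 1989.

\bibitem{Cayci} S.~Cayci and A.~Eryilmaz, ``Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis,'' arXiv:2402.12241, 2024.

\bibitem{Lam} S.~C.-H. Lam, J.~Sirignano, and K.~Spiliopoulos, ``Convergence analysis of real-time recurrent learning (RTRL) for a class of recurrent neural networks,'' arXiv:2501.08040, 2025.

\bibitem{Pearlmutter} B.~A. Pearlmutter, ``Fast exact multiplication by the Hessian,'' \emph{Neural Comput.}, vol.~6, no.~1, pp.~147--160, 1994.
\end{thebibliography}

\end{document}
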